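\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\1}{\mathbf{1}}
\newcommand{\kp}{\kappa}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\xref}{x^{\mathrm{ref}}}

\title{A Short Proof of the Convergence Conditions for Skewless Clock Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the necessary and sufficient conditions
under which the skewless algorithm of Mallada, Meng, Hack, Zhang and Tang
synchronizes two or more clocks with constant rates and exact measurements.
We first prove their convergence theorem, including the limiting time and
frequency, on every directed graph and without Jordan chains. We then obtain
their explicit parameter conditions from one polynomial identity, without any
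stability test, and find that one of their inequalities is redundant. The
explicit conditions are proved for connected graphs such that $LR$, the
Laplacian multiplied by the clock rates, has real eigenvalues. This is the
hypothesis that the original proof uses, although the original statement
places it on $L$. We show that it cannot be weakened.
\end{abstract}

\section{Introduction}\label{sec:intro}

Computers that share a network often need to share a time, even though their
oscillators run at slightly different rates. Mallada, Meng, Hack, Zhang and
Tang~\cite{source,icnp} showed that this can be achieved with neither jumps in
the clock readings nor estimates of the rates. In their algorithm each node
steers its frequency using its current offsets from its neighbors and a moving
average of the earlier ones.

Their main result has two parts. The first \cite[Theorem~1]{source}
characterizes synchronization by the spectrum of the update matrix and
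identifies the limit. Its proof computes left and right Jordan chains of that
matrix. The second \cite[Theorem~2]{source} turns the spectral condition into
inequalities on the gains and the polling interval. Its proof maps the unit
disk to a half-plane and verifies the root interlacing required by the
Hermite--Biehler theorem. The preliminary version~\cite{icnp} uses the same
tools, and we know of no other published proof.

General methods are available for pieces of this problem. Reducing a network
to one small system per Laplacian eigenvalue is a standard device; see Fax and
Murray~\cite{fax} and, in discrete time, Li, Duan and Chen~\cite{li}. Here the
small systems have cubic characteristic polynomials. One could handle these by
quoting the Schur--Cohn--Jury test~\cite{jury} and simplifying the four
inequalities that it gives for a cubic (listed in
\cite[Example~2.3]{alsharawi}). That would exchange one general stability
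theorem for another.

This paper shows that no such theorem is needed. Once a real root is factored
out of the cubic, both its stability and the bound on the polling interval
amount to the same fact: the other two roots have product less than one.
The Jordan chains are also unnecessary, since after a rescaling the network
enters the dynamics through a single Laplacian. We retain the averages, the
deviations and the cubic of~\cite{source}, and we use the triangularization
of~\cite{fax,li}. The identity we use, which is verified in one line, is the
cubic case of the classical formula expressing Jury's critical determinant as
the product $\prod_{i<j}(1-\lambda_i\lambda_j)$ over the
roots~\cite{pavlidis}. Our contribution is the shorter argument built from
these ingredients.

One hypothesis requires a correction. Theorem~2 of~\cite{source} is stated for
a Laplacian $L$ with real eigenvalues. However, its bound involves the largest
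eigenvalue of $LR$, where $R$ is the diagonal matrix of clock rates, and its
proof treats all the eigenvalues of $LR$ as real. We prove the theorem whenever
$LR$ has real eigenvalues, and we show that its conclusion is false whenever
$LR$ does not. The latter can happen even if $L$ has real eigenvalues.

Section~\ref{sec:model} describes the algorithm and the standard facts that we
use. Section~\ref{sec:analysis} states the results, and
Section~\ref{sec:conclusion} concludes. The appendices contain the proofs, none
of which uses a result from~\cite{source} or~\cite{icnp}.

\section{Skewless Synchronization}\label{sec:model}

Consider $n\geq2$ clocks with constant rates $r_i>0$, placed at the nodes of a
directed graph $G(V,E)$. An edge $ij$, with $i\neq j$ and weight
$\alpha_{ij}>0$, indicates that $i$ measures its offset from $j$ without error.
The Laplacian $L$ has entries $L_{ij}=-\alpha_{ij}$ on the edges, zeros
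elsewhere off the diagonal, and zero row sums. We call $G$ \emph{connected} if
some node can be reached from every other node by a directed path.

Updates take place at times $t_k=t_0+k\tau$, with $\tau>0$. The vectors
$x_k,s_k,y_k\in\mathbb R^n$ hold the clock readings, the skew corrections and
the averaged offsets at time $t_k$. With $R=\diag(r_i)$ and arbitrary real
parameters $\kp_1,\kp_2,p$, the algorithm of~\cite{source} is
\begin{equation}\label{eq:system}
\begin{bmatrix}x_{k+1}\\ s_{k+1}\\ y_{k+1}\end{bmatrix}
=A\begin{bmatrix}x_k\\ s_k\\ y_k\end{bmatrix},
\qquad
A:=\begin{bmatrix}
I&\tau R&0\\ -\kp_1L&I&-\kp_2I\\ -pL&0&(1-p)I
\end{bmatrix}.
\end{equation}
It \emph{synchronizes} if for every initial state there are numbers $x^*$ and
$r^*$, necessarily unique, such that
\begin{equation}\label{eq:sync}
x_k-\xref_k\1\to0,\qquad\text{where }\ \xref_k:=x^*+r^*(t_k-t_0).
\end{equation}

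\subsubsection*{Notation and standard facts}
We write $\1$ for the vector of ones, $\Delta x_k:=x_{k+1}-x_k$ for the forward
difference, and $\sigma:=\kp_1-\kp_2$. A polynomial is \emph{Schur} if all its
roots lie in the open unit disk.

From linear algebra~\cite{horn} we use that every square matrix can be
triangularized over $\mathbb C$, and that all solutions of $z_{k+1}=Bz_k$ tend
to zero exactly when $B$ has spectral radius less than one. We also use two
properties of any Laplacian of $G$ with positive weights. Its real eigenvalues
are nonnegative, by Gershgorin's theorem. Its eigenvalue $0$ is algebraically
simple if and only if $G$ is connected~\cite{agaev,caughman}. Both properties
apply to $RL$, which is the Laplacian with weights $r_i\alpha_{ij}$ and is
similar to $LR$.

\section{Convergence Analysis}\label{sec:analysis}

Fix a vector $\xi\geq0$ with $\xi^TL=0$ and $\xi^T\1=1$. One exists on every
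graph, because $I-\varepsilon L$ is a stochastic matrix for small
$\varepsilon>0$, and it is unique if $G$ is connected. Let
$\gamma:=1/(\xi^TR^{-1}\1)$. As in~\cite{source}, define the averages and the
deviations
\begin{gather*}
\tilde x:=\gamma\xi^TR^{-1}x,\qquad
\tilde s:=\gamma\xi^Ts,\qquad
\tilde y:=\gamma\xi^Ty,\\
\delta x:=x-\tilde x\1,\qquad
\delta s:=s-\tilde sR^{-1}\1,\qquad
\delta y:=y-\tilde yR^{-1}\1.
\end{gather*}

In the variables $v:=\tau Rs$ and $h:=\tau Ry$, system \eqref{eq:system}
involves only the matrix $M:=\tau RL$:
\begin{equation}\label{eq:scaled}
\Delta x=v,\qquad \Delta v=-\kp_1Mx-\kp_2h,\qquad \Delta h=-pMx-ph.
\end{equation}
The vector $\pi:=\gamma R^{-1}\xi$ satisfies $\pi^T\1=1$ and $\pi^TM=0$, and we
have $M\1=0$. Hence $\mathbb R^n=\mathbb R\1\oplus H$, where
$H:=\{z:\pi^Tz=0\}$, and $M$ maps each summand into itself. Thus
\eqref{eq:scaled} splits into two independent systems. The components of
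$(x,v,h)$ along $\1$ are $(\tilde x,\tau\tilde s,\tau\tilde y)$, which gives
\begin{equation}\label{eq:average}
\Delta\tilde x=\tau\tilde s,\qquad
\Delta\tilde s=-\kp_2\tilde y,\qquad
\Delta\tilde y=-p\tilde y.
\end{equation}
The components in $H$ are
$(\delta x,\delta v,\delta h):=(\delta x,\tau R\,\delta s,\tau R\,\delta y)$.
They obey \eqref{eq:scaled} with $M$ replaced by its restriction $M_H$ to $H$.
We call this the \emph{deviation system}.

Let $\nu_1,\dots,\nu_{n-1}$ be the eigenvalues of $M_H$. Together with one zero
they form the spectrum of $\tau LR$. In particular, $G$ is connected if and
only if no $\nu_l$ vanishes.

\subsection{Asymptotic Behavior}

System \eqref{eq:average} contributes the eigenvalues $1,1,1-p$ to $A$. Let
$\hat\rho$ be the largest modulus among the other $3n-3$ eigenvalues, that is,
the spectral radius of the deviation system. This number is denoted by
$\rho(\hat J_2)$ in~\cite{source}.

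\begin{lemma}[Decay of the Deviations]\label{lem:decay}
The deviations tend to zero from every initial state if and only if
$\hat\rho<1$. This holds if and only if each of the polynomials
\begin{equation}\label{eq:g}
g_l(\lambda):=w^3+pw^2+\nu_l\kp_1w+\nu_lp\sigma,
\qquad w:=\lambda-1,\quad 1\leq l\leq n-1,
\end{equation}
is Schur.
\end{lemma}

The lemma is proved in Appendix~\ref{app:lemmas}. It leads to the first part of
the main result, which places no restriction on the graph or its spectrum.

\begin{theorem}[Convergence]\label{th:convergence}
For system \eqref{eq:system} with $n\geq2$, each of the following statements
implies the other two.
\begin{enumerate}
\item $G$ is connected, $\kp_1\neq\kp_2$, $0<p<2$ and $\hat\rho<1$.
\item For every initial state, $\delta x_k$, $\delta s_k$ and $\delta y_k$ tend
to zero, and there are $x^*,r^*$ such that $\tilde x_k-\xref_k\to0$,
$\tilde s_k\to r^*$ and $\tilde y_k\to0$.
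\item The algorithm synchronizes.
\end{enumerate}
When they hold, the limit is given by
\begin{equation}\label{eq:limit}
x^*=\gamma\xi^T\Big(R^{-1}x_0+\frac{\tau\kp_2}{p^2}\,y_0\Big),\qquad
r^*=\gamma\xi^T\Big(s_0-\frac{\kp_2}{p}\,y_0\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:convergence}. The one delicate point is that
\eqref{eq:sync} constrains only $x$, whereas $\hat\rho$ concerns the whole
state. Taking differences of $x$ recovers the state when $\kp_2\neq0$, and a
trace computation rules out $\kp_2=0$.

\subsection{Explicit conditions for synchronization}

It remains to decide when the cubics \eqref{eq:g} are Schur. For real
coefficients the answer takes a compact form.

\begin{lemma}[Stability of the Cubic]\label{lem:cubic}
Let $0<p<2$ and $u,c\in\mathbb R$. The polynomial
$f(\lambda)=w^3+pw^2+(u+c)w+c$, where $w=\lambda-1$, is Schur if and only if
\begin{equation}\label{eq:criterion}
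0<c<u(p-u).
\end{equation}
\end{lemma}

This is also proved in Appendix~\ref{app:lemmas}. Substituting the coefficients
of \eqref{eq:g} gives the second part of the main result.

\begin{theorem}[Parameter Values]\label{th:parameters}
Let $G$ be connected with $n\geq2$. Suppose that the eigenvalues of $LR$ are
real, and let $\mu_{\max}$ be the largest. Then \eqref{eq:system} synchronizes
exactly when
\[
\text{(i) }\ 0<p<2,\qquad
\text{(ii) }\ 0<\kp_1-\kp_2<\frac{2\kp_1}{3p},\qquad
\text{(iii) }\ \tau<
\frac{p\,(\kp_2-p(\kp_1-\kp_2))}{\mu_{\max}\,(\kp_1-p(\kp_1-\kp_2))^2}.
\]
These conditions are equivalent to
\begin{equation}\label{eq:short}
0<p<2,\qquad \sigma>0,\qquad
\tau\mu_{\max}(\kp_1-p\sigma)^2<p(\kp_2-p\sigma),
\end{equation}
so the upper bound in (ii) is redundant.
\end{theorem}

The proof is in Appendix~\ref{app:parameters}. Gershgorin's theorem gives
$\mu_{\max}\leq2\max_i r_iL_{ii}$, and inserting this in (iii) recovers the
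topology-independent sufficient condition of~\cite{source} for these networks.

\begin{remark}
In the three families of graphs singled out in~\cite{source}, the spectrum of
$LR$ is real for all rates. For a directed tree, $RL$ is triangular in a
suitable ordering of the nodes. For symmetric weights, it is similar to the
symmetric matrix $R^{1/2}LR^{1/2}$. For a symmetric graph with a leader, the
leader's row is zero and the same similarity applies to the remaining
principal block.
\end{remark}

\subsection{The real spectrum hypothesis}

In general, $L$ can have real eigenvalues while $LR$ does not. Take the
directed cycle on three nodes with $\alpha_{12}=\alpha_{23}=1$ and
$\alpha_{31}=4$, and let $R=\diag(1,1,r)$. The nonzero eigenvalues of $LR$
solve
\[
\mu^2-(2+4r)\mu+1+8r=0,
\]
whose discriminant is $16r(r-1)$. Thus $L$ has eigenvalues $0,3,3$, but $LR$
has nonreal eigenvalues for every $0<r<1$. In that situation a short polling
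interval prevents synchronization.

\begin{theorem}[Nonreal Spectrum]\label{th:nonreal}
Suppose that $LR$ has a nonreal eigenvalue, and fix $\kp_1,\kp_2,p$. Then
\eqref{eq:system} fails to synchronize for every sufficiently small $\tau>0$.
\end{theorem}

The proof is in Appendix~\ref{app:nonreal}, and the other results do not depend
on it. For $p=1$, $\kp_1=1.1$ and $\kp_2=1$, conditions (i)--(iii) hold for all
small $\tau$, whatever positive value is assigned to $\mu_{\max}$. Therefore
Theorem~\ref{th:parameters} covers every connected network on which (i)--(iii)
characterize synchronization.

\section{Conclusion}\label{sec:conclusion}

For constant rates and exact measurements, the convergence conditions of the
skewless algorithm follow from a splitting of the state and a factorization of
a cubic. The spectral characterization holds on every directed graph with at
least two nodes. On a connected graph, the explicit inequalities characterize
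synchronization precisely when $LR$ has real spectrum. We have not revisited
the results of~\cite{source} on noise and performance.

\appendices

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:decay}}

\begin{IEEEproof}
The first claim holds because $\hat\rho$ is the spectral radius of the
deviation system. For the second, write $\delta x,\delta v,\delta h$ in a
complex basis that makes $M_H$ triangular, and group their $l$th coordinates.
The matrix of the deviation system becomes block triangular. By
\eqref{eq:scaled}, its $l$th diagonal block has characteristic polynomial
\[
\det\begin{bmatrix}w&-1&0\\ \kp_1\nu_l&w&\kp_2\\ p\nu_l&0&w+p\end{bmatrix}
=w^2(w+p)+\kp_1\nu_l(w+p)-\kp_2p\nu_l,
\]
which is $g_l(\lambda)$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:cubic}}

\begin{IEEEproof}
If $f$ is Schur, it has no root in $[1,\infty)$, so $c=f(1)>0$. We may
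therefore assume $c>0$ in both directions. Then the monic cubic $f$ has a real
root $1-a$ with $a>0$, and for some real $b,e$ we can write
\[
f=(w+a)\big(w^2+(b+e)w+b\big).
\]
Comparing coefficients gives
\[
p=a+b+e,\qquad c=ab,\qquad u=b+ae,
\]
and in particular $b>0$. Since $p-u=a+(1-a)e$, we obtain
\begin{equation}\label{eq:identity}
u(p-u)-c=a(u-b)+(1-a)eu=e\,(a^2-ua+u).
\end{equation}
The last factor equals $(a-u/2)^2+u(4-u)/4$, so it is positive when $0<u<4$.
Also, evaluating the quadratic factor of $f$ at $\lambda=0$ shows that its two
roots $\lambda_1,\lambda_2$ have product $1-e$. We claim that both conditions
of the lemma are equivalent to $e>0$.

If $f$ is Schur, then $1-e=\lambda_1\lambda_2<1$, so $e>0$. If
\eqref{eq:criterion} holds, then $0<u<p<2$, so $e>0$ by \eqref{eq:identity}.

Conversely, let $e>0$. Then $a,b,e$ are positive with sum less than $2$. Hence
$0<u<2(b+e)<4$, and \eqref{eq:identity} gives \eqref{eq:criterion}. The root
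$1-a$ lies in $(-1,1)$. If $\lambda_1,\lambda_2$ are not real, they have
squared modulus $1-e<1$. If they are real, then $\lambda_1-1$ and $\lambda_2-1$
have product $b>0$ and sum $-(b+e)\in(-2,0)$, so both lie in $(-2,0)$. In
either case $f$ is Schur.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:convergence}}\label{app:convergence}

\begin{IEEEproof}
\emph{1) $\Rightarrow$ 2):} The deviations tend to zero by
Lemma~\ref{lem:decay}. With $x^*$ and $r^*$ as in \eqref{eq:limit},
substitution shows that the solution of \eqref{eq:average} is
\[
\tilde y_k=(1-p)^k\tilde y_0,\qquad
\tilde s_k=r^*+\frac{\kp_2}{p}\,\tilde y_k,\qquad
\tilde x_k=\xref_k-\frac{\tau\kp_2}{p^2}\,\tilde y_k.
\]
As $|1-p|<1$, this proves 2) with the values \eqref{eq:limit}.

\emph{2) $\Rightarrow$ 3):} We have
$x_k-\xref_k\1=\delta x_k+(\tilde x_k-\xref_k)\1\to0$.

\emph{3) $\Rightarrow$ 1):} Taking the components of \eqref{eq:sync} in $H$ and
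along $\1$ gives $\delta x_k\to0$ and $\tilde x_k-\xref_k\to0$ for every
initial state. By \eqref{eq:scaled},
\[
\delta v=\Delta\delta x\to0,\qquad
\kp_2\,\delta h=-\Delta\delta v-\kp_1M\delta x\to0.
\]
If $\kp_2=0$, the pair $(\delta x,\delta v)$ evolves by itself on the nonzero
space $H\times H$, with matrix
$\left[\begin{smallmatrix}I&I\\-\kp_1M_H&I\end{smallmatrix}\right]$. The trace
of this matrix equals its dimension, so it has an eigenvalue of modulus at
least one. This is impossible, since all its trajectories tend to zero.

Hence $\kp_2\neq0$ and $\delta h\to0$. By Lemma~\ref{lem:decay},
$\hat\rho<1$ and $g_l(1)=\nu_lp\sigma\neq0$ for every $l$. So $G$ is connected
and $\kp_1\neq\kp_2$. Finally, $\Delta^2\xref_k=0$, and \eqref{eq:average}
gives
\[
-\tau\kp_2(1-p)^k\tilde y_0=\Delta^2(\tilde x_k-\xref_k)\to0.
\]
Choosing $\tilde y_0\neq0$ yields $|1-p|<1$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:parameters}}\label{app:parameters}

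\begin{IEEEproof}
The $\nu_l$ are real nonzero eigenvalues of a Laplacian, so they are positive,
and the largest is $\tau\mu_{\max}$. By Theorem~\ref{th:convergence} and
Lemma~\ref{lem:decay}, the algorithm synchronizes if and only if $0<p<2$,
$\sigma\neq0$ and every $g_l$ is Schur. Now $g_l$ is the cubic of
Lemma~\ref{lem:cubic} with $c=\nu_lp\sigma$ and $u=\nu_l(\kp_1-p\sigma)$, for
which
\[
u(p-u)-c=\nu_l\big[p(\kp_2-p\sigma)-\nu_l(\kp_1-p\sigma)^2\big].
\]
The bracket is smallest at $\nu_l=\tau\mu_{\max}$. Hence synchronization is
equivalent to \eqref{eq:short}.

Under (i) and (ii) we have $\kp_1-p\sigma>0$, so (iii) is the same as the last
inequality of \eqref{eq:short}. It remains to see that \eqref{eq:short} implies
the upper bound in (ii). Indeed, it gives $0<c<u(p-u)$, hence $u>0$ and $c<2u$.
The latter reads $3p\sigma<2\kp_1$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:nonreal}}\label{app:nonreal}

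\begin{IEEEproof}
By Theorem~\ref{th:convergence} we may assume $p\sigma\neq0$. Let $\mu$ be a
nonreal eigenvalue of $LR$, and take $\nu_l=\tau\mu$. Then
\[
\tau^{-1}g_l(1+\sqrt\tau\,\zeta)
=p(\zeta^2+\mu\sigma)+\sqrt\tau\,(\zeta^3+\kp_1\mu\zeta).
\]
Since $-\mu\sigma$ is not real, it has a square root $\zeta_0$ with positive
real part. Fix a closed disk around $\zeta_0$ inside the open right half-plane.
By Rouch\'e's theorem, the right-hand side has a zero in this disk for all
sufficiently small $\tau$. Then $g_l$ has a root with real part greater than
one, and Lemma~\ref{lem:decay} and Theorem~\ref{th:convergence} exclude
synchronization.
\end{IEEEproof}

\end{document}
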